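\documentclass[11pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Complex}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Fading-Number Bounds for Noncoherent Relay
Channels with Regular Rayleigh Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Koch and Kramer's upper and lower bounds on the
fading number of the noncoherent relay channel. As in their work, the three
links undergo independent, stationary, ergodic, regular Rayleigh fading, and
the powers of the transmitter and the relay grow in a fixed ratio. Both terms
of the upper bound are obtained from one entropy estimate. Both terms of the
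lower bound are obtained from one point-to-point random-coding argument, in
which the decoder divides the output by each codeword and applies a fixed
linear predictor. No previously computed fading number and no coding theorem
is invoked. The proof covers peak-power and average-power constraints.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{I}{n} a \emph{fading relay channel}, a message travels from a
transmitter to a receiver with the help of a third terminal, and the gains of
the three links vary randomly in time. The channel is \emph{noncoherent} if
the terminals know only the law of these gains. The fading is \emph{regular}
if the past of a gain does not determine its present value.

For point-to-point channels of this kind, Lapidoth and Moser \cite{LM} showed
that capacity grows like $\log\log\SNR$ with the signal-to-noise ratio (SNR).
They called the constant term in the expansion the \emph{fading number}. Koch
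and Kramer \cite{KK} bounded the fading number of the relay channel from above
and below, assuming independent, stationary, ergodic, regular Rayleigh fading
and a fixed ratio between the two transmit powers. Their bounds have two main
consequences. If the direct link is at least as predictable as the
relay--receiver link, then the relay does not raise the fading number. If the
transmitter--relay link is at least as predictable as the relay--receiver
link, then the fading number is at most one bit below that of the
multiple-input single-output (MISO) channel in which the transmitter and the
relay act as one terminal.

The proof in \cite{KK}, which is the only one we know of, rests on several
substantial results. Its converse quotes the fading number of the memoryless
single-input multiple-output (SIMO) channel \cite[Cor.~4.32]{LM} and that of
the MISO channel with memory \cite{KL}; see also \cite{Moser}. These build on
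duality bounds and on the property that capacity-achieving inputs escape to
infinity, two tools that are explained in \cite{DB}. Its direct part quotes
the single-antenna fading number \cite[Cor.~4.42]{LM} and extends the
block-Markov superposition scheme of Cover and El~Gamal \cite{CEG} to channels
with memory \cite[App.~II]{KK}. The resulting information rates are then
evaluated with two limit lemmas, which replace noisy observations of the past
fading by exact ones \cite[App.~IX]{LM}, \cite[App.~III]{KK}.

We prove the same bounds, under the same assumptions, without any of these
results. For the converse, we absorb the additive noise into the conditional
variance of the output. The log-energy of the output is then exactly the
log-variance plus a term whose law is fixed, so small inputs need no separate
treatment. For the direct part, we use two point-to-point codes and let the
receiver treat the transmitter's signal as noise. Dividing the output by the
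correct codeword nearly reproduces the fading, whereas dividing it by a wrong
codeword gives independent log-uniform variables. The ergodic theorem and
Markov's inequality suffice to tell the two apart.

Several ingredients are borrowed. Auxiliary output densities, the passage to
the log-energy, and log-uniform inputs come from \cite{LM}. Revealing the past
fading is a standard step in converses \cite{LM}, \cite[Sec.~V-A]{Moser}.
Separated power levels with single-user detection were used for noncoherent
networks by Lapidoth \cite{Lap}. The two cuts, and the way the range of
log-powers is split between the transmitter and the relay, are those of
\cite{KK}. Linear-prediction metrics are classical in sequence detection
\cite{LoMo}, and we analyze ours by the usual threshold argument for
mismatched decoding \cite{SGSM}. Our contribution is the pair of short
arguments in Propositions~\ref{prop:converse} and~\ref{prop:coding} and the
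reduction of the relay bounds to them.

Section~\ref{sec:channel} specifies the channel, and
Section~\ref{sec:capacity} recalls the fading number.
Section~\ref{sec:results} states the bounds, which are proved in
Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:conclusion}
comments on the scope of the argument.

\section{Channel Model}
\label{sec:channel}

We follow the notation of \cite{KK}; in particular, $X_1^n$ stands for
$X_1,\ldots,X_n$. The transmitter's input $X_1^n$ is a function of a message
$M$ that is uniform on a finite set $\mathcal{M}$. At time $k$, the relay and
the receiver observe, respectively,
\begin{align}
Y_{r,k} &= H_{1,k}X_k+Z_{r,k} \label{eq:relay}\\
Y_k &= H_{2,k}X_k+H_{3,k}X_{r,k}+Z_k \label{eq:receiver}
\end{align}
where the relay's input $X_{r,k}$ is a function of $Y_{r,1}^{k-1}$. The
receiver estimates $M$ from $Y_1^n$.

The message, the three fading processes, and the two noise processes are
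mutually independent. All five processes are zero-mean, circularly-symmetric,
complex Gaussian. Each noise process is independent and identically
distributed (i.i.d.) with variance $\sigma^2$. For $\ell=1,2,3$, the process
$\{H_{\ell,k}\}$ is stationary and ergodic, has unit variance, and has
spectral distribution function $F_\ell$. It is regular, meaning that
\begin{equation}
\eps_\ell^2\triangleq
\exp\biggl(\int_{-1/2}^{1/2}\log F_\ell'(\lambda)\dd\lambda\biggr)>0.
\end{equation}

The inputs obey either the \emph{peak-power constraints}
\begin{equation}
\label{eq:peak}
|X_k|^2\le\A^2,\qquad |X_{r,k}|^2\le\A_r^2
\qquad\text{almost surely}
\end{equation}
or the weaker \emph{average-power constraints}
\begin{equation}
\label{eq:average}
\frac1n\sum_{k=1}^n\E\bigl[|X_k|^2\bigr]\le\A^2,\qquad
\frac1n\sum_{k=1}^n\E\bigl[|X_{r,k}|^2\bigr]\le\A_r^2.
\end{equation}
We put $\SNR\triangleq\A^2/\sigma^2$ and $\rho\triangleq\A/\A_r$. After
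dividing all signals by $\sigma$, we may assume that $\sigma=1$.

Besides Birkhoff's ergodic theorem, we use two classical facts about
stationary processes. The first is the Szeg\H{o}--Kolmogorov formula
\cite[Ch.~XII]{Doob}, which identifies $\eps_\ell^2$ as a prediction error:
\begin{equation}
\label{eq:szego}
\eps_\ell^2=\inf\;
\E\Biggl[\biggl|\sum_{j=0}^{\kappa}a_jH_{\ell,k-j}\biggr|^2\Biggr]
\end{equation}
where the infimum is over all $\kappa\ge0$ and all complex
$a_0,\ldots,a_\kappa$ with $a_0=1$. In particular, $\eps_\ell^2\le1$, and
$H_{\ell,k}$ is conditionally Gaussian given $H_{\ell,1}^{k-1}$ with variance
at least $\eps_\ell^2$.

The second is that a stationary, ergodic, circularly-symmetric Gaussian
process is weakly mixing \cite{Mar}, \cite[Sec.~II]{SH}. Recall that i.i.d.\
processes are weakly mixing too, and that finitely many independent weakly
mixing processes are jointly weakly mixing, hence jointly ergodic
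\cite[Sec.~2.7]{EW}. We need this only to apply the ergodic theorem.

\section{Channel Capacity and Fading Number}
\label{sec:capacity}

Logarithms are natural. We call a rate $R$ \emph{achievable} if, for each
$\delta>0$, some code obeying the power constraints has
$\frac1n\log|\mathcal{M}|>R-\delta$ and error probability below $\delta$. The
supremum of such rates is the \emph{capacity} $C(\SNR,\rho)$. For fixed
$\rho$, the \emph{fading number} is
\begin{equation}
\label{eq:chi}
\chi\triangleq\limsup_{\SNR\to\infty}\bigl\{C(\SNR,\rho)-\log\log\SNR\bigr\}.
\end{equation}
With $\gamma$ denoting Euler's constant, we abbreviate
\begin{equation}
\chi_\ell\triangleq-1-\gamma+\log\frac1{\eps_\ell^2},\qquad\ell=1,2,3.
\end{equation}
This is the fading number of link $\ell$ on its own \cite{LM}, but we use it
only as notation.

\section{Main Results}
\label{sec:results}

The following are Theorems~1 and~2 of \cite{KK}. They are stated there for
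peak-power constraints, with a remark that they also hold for average-power
constraints.

\begin{theorem}[Upper bound]
\label{thm:upper}
For the channel of Section~\ref{sec:channel} with fixed $\rho>0$, under either
\eqref{eq:peak} or \eqref{eq:average},
\begin{equation}
\label{eq:upper}
\chi\le\min\biggl\{-2\gamma+\log\frac1{\eps_1^2}+\log\frac1{\eps_2^2},\;
\max\{\chi_2,\chi_3\}\biggr\}.
\end{equation}
In particular, $\chi\le\chi_2$ whenever $\eps_2^2\le\eps_3^2$.
\end{theorem}
\begin{IEEEproof}
Given in Section~\ref{sec:upper}.
\end{IEEEproof}

\begin{theorem}[Lower bound]
\label{thm:lower}
For the channel of Section~\ref{sec:channel} with fixed $\rho>0$, under either
\eqref{eq:peak} or \eqref{eq:average},
\begin{equation}
\label{eq:lower}
\chi\ge\max\biggl\{\chi_2,\;
\chi_3-\log\biggl(1+\frac{\eps_1^2}{\eps_3^2}\biggr)\biggr\}.
\end{equation}
This remains true if the limit superior in \eqref{eq:chi} is replaced by the
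limit inferior.
\end{theorem}
\begin{IEEEproof}
Given in Section~\ref{sec:lower}.
\end{IEEEproof}

Comparing \eqref{eq:upper} with \eqref{eq:lower} gives the three corollaries
of \cite{KK}.

\begin{corollary}
Under the assumptions of the theorems:
\begin{enumerate}
\item if $\eps_2^2\le\eps_3^2$, then $\chi=\chi_2$;
\item if $\eps_2^2>\eps_1^2+\eps_3^2$, then $\chi>\chi_2$;
\item if $\eps_1^2\le\eps_3^2$, then
$0\le\max\{\chi_2,\chi_3\}-\chi\le\log2$.
\end{enumerate}
\end{corollary}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

The two terms in \eqref{eq:upper} correspond to $d=2$ and $d=1$ in the
following estimate.

\begin{proposition}[Entropy estimate]
\label{prop:converse}
Let $d\in\{1,2\}$ and $L,\theta>0$. Let $U$ be a random vector, and let
$S_1,\ldots,S_n\ge1$ be functions of $U$ with $\frac1n\sum_k\E[S_k]\le e^L$.
Let $V_1,\ldots,V_n$ be random vectors in $\Complex^d$ such that, for
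every~$k$,
\begin{enumerate}
\item[(a)] given $U$, the components of $V_k$ are independent, zero-mean,
circularly-symmetric Gaussian with variance $S_k$;
\item[(b)] $h(V_k\mid V_1^{k-1},U)\ge d\,\E[\log(\pi eS_k)]+\log\theta$.
\end{enumerate}
Then
\begin{equation}
\label{eq:converse}
\frac1nI(U;V_1^n)\le\log\bigl(L+2\sqrt L\bigr)+\frac3{\sqrt L}
+d(d-2-\gamma)+\log\frac1\theta.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Write
\begin{equation}
\label{eq:additive}
\log\|V_k\|^2=\log S_k+W_k.
\end{equation}
By (a), $e^{W_k}$ has density $x^{d-1}e^{-x}$ on $x>0$, so
$\E[W_k]=\Gamma'(d)=d-1-\gamma$. Moreover, $\E[|W_k|]\le2$: the range $x<1$
contributes at most $\int_0^1\log(1/x)\dd x=1$, and the range $x\ge1$
contributes at most $d/e$ because $\log x\le x/e$.

Let $D(t)$ be the distance from $t$ to the interval $[0,L]$, and define
\begin{equation}
p(t)\triangleq\frac{e^{-D(t)/\sqrt L}}{L+2\sqrt L},\qquad
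q(v)\triangleq\frac{p(\log\|v\|^2)}{(\pi\|v\|^2)^d}.
\end{equation}
The function $p$ is a probability density on the real line. The ball
$\{v\in\Complex^d\colon\log\|v\|^2\le t\}$ has volume $(\pi e^t)^d/d!$, whose
derivative in $t$ is $(\pi e^t)^d$ for $d\in\{1,2\}$. Hence $q$ is a
probability density on $\Complex^d$.

Since $S_k\ge1$, we have $D(\log S_k)=\max\{\log S_k-L,0\}\le e^{-L}S_k$. By
\eqref{eq:additive}, it follows that
$D(\log\|V_k\|^2)\le e^{-L}S_k+|W_k|$. The nonnegativity of relative entropy
now gives
\begin{align}
h(V_k)&\le-\E[\log q(V_k)]\nonumber\\
&\le d\,\E[\log(\pi S_k)]+d(d-1-\gamma)+\log\bigl(L+2\sqrt L\bigr)
+\frac{e^{-L}\E[S_k]+2}{\sqrt L}.\label{eq:hV}
\end{align}
Insert \eqref{eq:hV} and (b) into
\begin{equation*}
I(U;V_1^n)\le\sum_{k=1}^n\bigl(h(V_k)-h(V_k\mid V_1^{k-1},U)\bigr).
\end{equation*}
The terms $\E[\log S_k]$ cancel, and \eqref{eq:converse} follows.
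\end{IEEEproof}

Now take any code that obeys \eqref{eq:average}; this includes every code that
obeys \eqref{eq:peak}. We apply Proposition~\ref{prop:converse} twice, with
$L=\log(1+\A^2+\A_r^2)$.

\subsection{The cut around the transmitter}

Let $d=2$ and
\begin{equation*}
U=M,\qquad V_k=(Y_{r,k},\,H_{2,k}X_k+Z_k),\qquad S_k=1+|X_k|^2
\end{equation*}
so that (a) holds. The relay's inputs are functions of its observations, so
$Y_1^n$ is a function of $V_1^n$ and $H_{3,1}^n$. Since $H_{3,1}^n$ is
independent of $(M,V_1^n)$, we have $I(M;Y_1^n)\le I(U;V_1^n)$.

To check (b), condition on $U$ and on all fading and noise variables of times
$1,\ldots,k-1$. These determine $V_1^{k-1}$, so the entropy can only decrease.
The two components of $V_k$ are then independent and Gaussian, and
component $\ell$ has variance at least
$1+\eps_\ell^2|X_k|^2\ge\eps_\ell^2S_k$. Thus (b) holds with
$\theta=\eps_1^2\eps_2^2$.

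\subsection{The cut around the receiver}

Let $d=1$ and
\begin{equation*}
U=(M,X_{r,1}^n),\qquad V_k=Y_k,\qquad S_k=1+|X_k|^2+|X_{r,k}|^2.
\end{equation*}
Again $I(M;Y_1^n)\le I(U;V_1^n)$. By \eqref{eq:relay}, $U$ is a function of
$(M,H_{1,1}^n,Z_{r,1}^n)$. It is therefore independent of the fading and noise
in \eqref{eq:receiver}, which gives (a).

To check (b), condition on $(U,H_{2,1}^{k-1},H_{3,1}^{k-1},Z_1^{k-1})$, which
determines $Y_1^{k-1}$. Then $Y_k$ is Gaussian with variance at least
\begin{equation*}
1+\eps_2^2|X_k|^2+\eps_3^2|X_{r,k}|^2\ge\min\{\eps_2^2,\eps_3^2\}\,S_k.
\end{equation*}
Thus (b) holds with $\theta=\min\{\eps_2^2,\eps_3^2\}$.

\subsection{The high-SNR limit}

For either cut, the right-hand side of \eqref{eq:converse} bounds
$\frac1nI(M;Y_1^n)$ for all codes. By Fano's inequality, it also bounds
$C(\SNR,\rho)$. For fixed $\rho$, its first two terms sum to
$\log\log\SNR+o(1)$. Its third term is $-2\gamma$ for $d=2$ and $-1-\gamma$
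for $d=1$. Substituting the two values of $\theta$ yields \eqref{eq:upper}.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

Call $X$ \emph{log-uniform on} $[u,u+\Lambda]$, where $\Lambda>0$, if it is
circularly symmetric and $\log|X|^2$ is uniform on that interval. Its density
is then $1/(\pi\Lambda|x|^2)$ on the annulus $e^u\le|x|^2\le e^{u+\Lambda}$.
For every complex $v\ne0$, the quotient $v/X$ is log-uniform on another
interval of length $\Lambda$. By a \emph{rate-$R$ codebook on}
$[u,u+\Lambda]$ we mean $\lceil e^{nR}\rceil$ random codewords of length $n$,
all of whose symbols are i.i.d.\ and log-uniform on that interval.

The next proposition serves for all three links.

\begin{proposition}[Divide-and-predict decoding]
\label{prop:coding}
For every $\ell\in\{1,2,3\}$ and $\delta>0$ there is an $\eta>0$, depending
only on $F_\ell$ and $\delta$, with the following property. Let a rate-$R$
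codebook on $[u,u+\Lambda]$ be used on the channel
\begin{equation*}
V_k=H_{\ell,k}X_k+N_k
\end{equation*}
where $\{N_k\}$ is stationary and weakly mixing, and where the codebook,
$\{H_{\ell,k}\}$, and $\{N_k\}$ are independent. If
\begin{equation}
\label{eq:conditions}
\E\bigl[|N_k|^2\bigr]\le\eta e^u\qquad\text{and}\qquad
0<R<\log\Lambda+\chi_\ell-\delta
\end{equation}
then there is a decoder whose error probability, averaged over the codebook,
tends to zero as $n\to\infty$, uniformly in the message.
\end{proposition}

\begin{IEEEproof}
Put $s=\eps_\ell^2e^\delta$. By \eqref{eq:szego}, we can choose first
$a_0=1,a_1,\ldots,a_\kappa$ and then $\eta>0$ such that
\begin{equation}
\label{eq:eta}
\E\Biggl[\biggl|\sum_{j=0}^\kappa a_jH_{\ell,k-j}\biggr|^2\Biggr]^{1/2}
+\sqrt\eta\sum_{j=0}^\kappa|a_j|\le\sqrt s.
\end{equation}
For $g\in\Complex^n$, define
\begin{equation}
\tilde g_k\triangleq\sum_{j=0}^{\min\{\kappa,k-1\}}a_jg_{k-j},\qquad
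w(g)\triangleq\prod_{k=1}^n\frac{\Lambda|g_k|^2}{s}\,e^{-|\tilde g_k|^2/s}.
\end{equation}
The decoder gives each codeword $x_1^n$ the \emph{score}
$w(V_1/x_1,\ldots,V_n/x_n)$ and selects a codeword of largest score.

\emph{The transmitted codeword.} Its score is $w(G_1^n)$, where
$G_k=H_{\ell,k}+N_k/X_k$. We regard $X_1^n$ as part of an infinite i.i.d.\
sequence, so that $\{G_k\}$ is stationary and ergodic. Since
$\E[|N_k/X_k|^2]\le\eta$, Minkowski's inequality and \eqref{eq:eta} give
\begin{equation}
\label{eq:residual}
\E\bigl[|\tilde G_k|^2\bigr]\le s,\qquad k>\kappa.
\end{equation}
Because $H_{\ell,k}$ is independent of $N_k/X_k$, the variable $G_k$ has a
bounded density. It also has a finite second moment, so $\log|G_k|^2$ is
integrable. By Jensen's formula, the mean of $\log|h+z|$ over a uniform phase
of $h$ is $\log\max\{|h|,|z|\}$. Averaging over the phase of $H_{\ell,k}$
therefore shows that
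\begin{equation}
\label{eq:logG}
\E\bigl[\log|G_k|^2\bigr]\ge\E\bigl[\log|H_{\ell,k}|^2\bigr]=-\gamma.
\end{equation}
By the ergodic theorem, \eqref{eq:residual}, and \eqref{eq:logG}, we have
almost surely
\begin{equation}
\label{eq:true}
\lim_{n\to\infty}\frac1n\log w(G_1^n)\ge\log\Lambda-\gamma-\log s-1
=\log\Lambda+\chi_\ell-\delta.
\end{equation}

\emph{Any other codeword.} Such a codeword is independent of $V_1^n$, whose
entries $V_k=G_kX_k$ are almost surely nonzero. Given $V_1^n$, its $n$
quotients are thus independent and log-uniform, each with density at most
$1/(\pi\Lambda|g_k|^2)$. Its expected score is consequently at most
\begin{equation}
\label{eq:false}
\int_{\Complex^n}\prod_{k=1}^n\frac1{\pi s}\,e^{-|\tilde g_k|^2/s}\dd g=1
\end{equation}
where the equality holds because the linear map $g\mapsto\tilde g$ is
triangular with unit diagonal and so preserves volume.

Choose $R'$ with $R<R'<\log\Lambda+\chi_\ell-\delta$. An error requires that
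the transmitted codeword score less than $e^{nR'}$ or that another codeword
score at least $e^{nR'}$. By \eqref{eq:true}, the probability of the first
event tends to zero. By \eqref{eq:false}, Markov's inequality, and the union
bound, the probability of the second is at most $e^{n(R-R')}$.
\end{IEEEproof}

Now let $L=\log\min\{\A^2,\A_r^2\}$, so that $\log L=\log\log\SNR+o(1)$, and
let
\begin{equation}
\label{eq:alpha}
\alpha=\frac{\eps_1^2}{\eps_1^2+\eps_3^2}.
\end{equation}
We apply Proposition~\ref{prop:coding} in the following three ways.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Link & $\ell$ & Interval $[u,u+\Lambda]$ & $N_k$\\
\hline
Transmitter to receiver, relay silent & $2$ & $[\sqrt L,\,L]$ & $Z_k$\\
Transmitter to relay & $1$ & $[\sqrt L,\,\alpha L]$ & $Z_{r,k}$\\
Relay to receiver & $3$ & $[\alpha L+\sqrt L,\,L]$ & $H_{2,k}X_k+Z_k$\\
\hline
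\end{tabular}
\end{center}
In the third row, $\{X_k\}$ is the i.i.d.\ input of the second row, so
$\{N_k\}$ is stationary and weakly mixing with
$\E[|N_k|^2]\le e^{\alpha L}+1$. In every row we thus have
$\E[|N_k|^2]\le2e^{-\sqrt L}e^u$. All codewords obey \eqref{eq:peak}, and
hence also \eqref{eq:average}.

Fix $\delta>0$. Take the SNR so large that, in every row, $2e^{-\sqrt L}\le\eta$
and $\Lambda>e^{\delta-\chi_\ell}$.

\subsection{Direct communication}

With the relay silent, Proposition~\ref{prop:coding} applied to the first row
gives
\begin{equation}
\label{eq:direct}
C(\SNR,\rho)\ge\log\bigl(L-\sqrt L\bigr)+\chi_2-\delta.
\end{equation}

\subsection{Two-hop communication}

Let $0<R<R^*$, where
\begin{equation}
\label{eq:twohop}
R^*\triangleq\min\Bigl\{\log\bigl(\alpha L-\sqrt L\bigr)+\chi_1,\;
\log\bigl((1-\alpha)L-\sqrt L\bigr)+\chi_3\Bigr\}-\delta.
\end{equation}
Draw two independent rate-$R$ codebooks: $\{x(m)\}$ for the transmitter, on
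the interval in the second row, and $\{x_r(m)\}$ for the relay, on the
interval in the third row. A message $(m_1,\ldots,m_B)$ is sent in $B+1$
blocks of length $n$. In block $b$, the transmitter sends $x(m_b)$, with
$m_{B+1}=1$. The relay is silent in block~$1$. For $b=1,\ldots,B$, it forms an
estimate $\hat m_b$ from block $b$ and sends $x_r(\hat m_b)$ in block $b+1$.
The receiver estimates $m_b$ from block $b+1$ alone, using the relay's
codebook. Both use the decoder of Proposition~\ref{prop:coding}.

Fix the message. Let $\mathcal{E}_b$ be the event that $\hat m_b\ne m_b$. Let
$\mathcal{E}_b'$ be the event that the receiver's decoder fails to return
$m_b$ when it is given the output that block $b+1$ would have if the relay
sent $x_r(m_b)$. If none of these $2B$ events occurs, then the relay does send
$x_r(m_b)$ for every $b$, and the message is decoded correctly. (This way of
avoiding conditioning on earlier decisions is also used in
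\cite[App.~II]{KK}.)

The relay's observations do not depend on what it sends. Hence, by
stationarity, $\mathcal{E}_b$ is the error event of
Proposition~\ref{prop:coding} for the second row. The codeword $x(m_{b+1})$
is i.i.d.\ and independent of the relay's codebook, the fading, and the noise.
Hence $\mathcal{E}_b'$ is the error event for the third row. For fixed $B$,
the union bound shows that the error probability, averaged over the message
and the codebooks, tends to zero as $n\to\infty$. Some deterministic pair of
codebooks performs at least as well as this average, so the rate $BR/(B+1)$ is
achievable. Letting $B\to\infty$ and $R\uparrow R^*$ gives
\begin{equation}
\label{eq:relayed}
C(\SNR,\rho)\ge R^*.
\end{equation}

\subsection{The high-SNR limit}

Subtracting $\log\log\SNR$ in \eqref{eq:direct} and \eqref{eq:relayed}, we
obtain
\begin{equation*}
\liminf_{\SNR\to\infty}\bigl\{C(\SNR,\rho)-\log\log\SNR\bigr\}
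\ge\max\Bigl\{\chi_2,\;
\min\bigl\{\chi_1+\log\alpha,\;\chi_3+\log(1-\alpha)\bigr\}\Bigr\}-\delta.
\end{equation*}
By \eqref{eq:alpha}, both arguments of the minimum equal
$\chi_3-\log(1+\eps_1^2/\eps_3^2)$. Letting $\delta\downarrow0$ yields
\eqref{eq:lower}.
\hfill\IEEEQED

\section{Conclusion}
\label{sec:conclusion}

For independent, stationary, ergodic, regular Rayleigh fading and a fixed
power ratio, the bounds of Koch and Kramer follow from one entropy estimate
and one point-to-point coding argument. The converse is short because the
inequality $1+\eps_\ell^2|x|^2\ge\eps_\ell^2(1+|x|^2)$ holds at every input
level. The direct part is short because the predictor is fixed before the SNR
grows, so that noise and interference are controlled by Minkowski's
inequality. It also shows that the lower bound is reached without
superposition coding and without decoding across blocks.

The converse uses the fact that the fading is zero-mean Gaussian, so it does
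not replace the results of \cite{LM} for general fading laws. We have not
reproved the general decode-and-forward rate or the finite-SNR bounds of
\cite{KK}, since the two theorems do not need them.

\end{document}
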